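# Firth's logistic regression on separable data: The shrinkage law and exponentially many modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Firth's estimator maximizes the logistic likelihood multiplied by the Jeffreys prior. It is a standard remedy for linearly separable training data, but existing theory guarantees only that it is finite there. We study it for $n$ Gaussian covariate vectors in dimension $d$, beyond the separability threshold of Candès and Sur.

We prove that the estimator has norm of order $n/d$ and test log-loss $O(d/n)$, with constants independent of the signal strength $\gamma$. For $d/n$ below an absolute constant, it shrinks the signal by a factor of order $n/(d\gamma)$. In the model without intercept, this establishes up to constant factors the power law conjectured by Kosmidis and Zietkiewicz, and corrects its exponents.

We also show that the landscape changes sharply at the threshold. Below it, all stationary points are bounded. Above it, there are exponentially many local maximizers with exponentially large norm and test loss. A linear program gives an initialization from which ascent methods avoid all of these.

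## 1 Introduction

Maximum likelihood fails in logistic regression when a hyperplane separates the two classes. In high dimension this is common: with Gaussian covariates, it happens with high probability once $d/n$ exceeds a threshold that tends to zero as the signal grows [CS20]. A widely used response is Firth's penalty [Fir93], one half of the log-determinant of the Fisher information. It has no tuning parameter, and it is applied from biostatistics [HS02] to few-shot classification [GSFW22].

The resulting estimator is always finite [KF21], but this says nothing about its size or accuracy. From simulations, Kosmidis and Zietkiewicz [KZ23] conjectured that beyond the threshold it shrinks the signal according to a power law in $d/n$ and the signal strength. The usual high-dimensional methods do not apply, because the penalty is non-convex, couples all the observations, and depends on the design.

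This paper determines the power law and describes the landscape of the penalized likelihood on separable data.

### 1.1 Setting

We observe i.i.d. pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\le n$, with
$$x_i\sim N(0,\Sigma),\qquad \mathbb P(y_i=1\mid x_i)=\sigma(x_i^\top\theta_*),\qquad \sigma(v)=(1+e^{-v})^{-1}.$$
Here $\Sigma\succ0$. Put $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$, $\gamma=\|\theta_*\|_\Sigma>0$ and $\kappa=d/n<1$.

Let $z_i=y_ix_i$, and call $v_i=z_i^\top\theta$ the *margins* of $\theta$. With $\ell(v)=\log(1+e^{-v})$ and $w(v)=\sigma(v)\sigma(-v)$, Firth's estimator $\hat\theta$ is any global minimizer of
$$F(\theta)=\sum_{i=1}^n\ell(v_i)-\frac12\log\frac{\det\big(\sum_{i}w(v_i)x_ix_i^\top\big)}{d!\,\det\Sigma}.$$
The denominator only fixes an additive constant.

Decompose $\theta=\alpha(\theta)\theta_*+\theta^\perp$ with $\theta_*^\top\Sigma\theta^\perp=0$. The *shrinkage factor* $\alpha(\hat\theta)$ is the finite-sample version of the aggregate bias parameter of [SC19, KZ23]. The test loss is $\mathcal R(\theta)=\mathbb E\,\ell(yx^\top\theta)$.

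Let $T$ have density $2\phi(t)\sigma(\gamma t)$, where $\phi$ is the standard normal density, and let $G\sim N(0,1)$ be independent of $T$. The separability threshold of [CS20] is
$$\kappa_{\rm sep}(\gamma)=\min_{t\in\mathbb R}\psi(t),\qquad \psi(t)=\mathbb E(tT+G)_-^2 .$$

For $\kappa>\kappa_{\rm sep}(\gamma)$ and zero intercept, Conjecture 1.1 of [KZ23] proposes
$$\alpha(\hat\theta)\approx\kappa^{b_1}\gamma^{b'},\qquad b_1<-1.\tag{1}$$
The fitted values are $b_1=-1.172$ and $b'=-1.052$, where $b'=b_2+b_3$ in their notation. Their model also fits an intercept. They suggest the model without one, which we study, as the first case for a proof.

### 1.2 Summary of approach and results

We first replace the log-determinant, uniformly in $\theta$, by a sum over observations that depends on one scalar parameter.

The behavior of $F$ at large norm is then explained by counting. A very long vector can keep only about $d$ of its margins bounded, and the determinant needs all of them. Each of these observations contributes $f(v)=\ell(v)-\frac12\log w(v)$, whose minimum is
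$$f_*=f(\log3)=\tfrac12\log\tfrac{256}{27}\approx1.125 .$$
On separable data, there are points of diverging norm at which $F$ is close to the level $f_*d$. Coercivity therefore gives no useful bound on $\hat\theta$. We instead construct a point that lies below this level by a multiple of $d$.

**Summary of main results:**

1. Beyond the threshold, $\hat\theta$ has norm of order $1/\kappa$ and test loss $O(\kappa)$. For small $\kappa$, its shrinkage factor is of order $\kappa^{-1}\gamma^{-1}$ (Theorem 1).
2. The same bounds hold at every iterate of any method that decreases $F$, when it is initialized by a linear program (Remark 2).
3. Below the threshold, all stationary points are bounded. Above it, $F$ has exponentially many local minimizers of exponentially large norm (Theorem 2).

### 1.3 Related work

Finiteness and existence of Firth's estimator are proved in [KF21, OT23]. Its high-dimensional behavior has been examined numerically in [SC19, KF21, KZ23]. We know of no earlier published bound on its risk for separable data, or on the number of its modes for random data.

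Exact asymptotics are available for convex procedures. These include maximum likelihood [SC19], separable penalties [SAH19], the Diaconis–Ylvisaker penalty [SK23], and maximum-margin classification [MRSY19]. Our Lemma 5 is a uniform, finite-sample form of the margin calculation in [MRSY19].

In finite samples, maximum likelihood has excess risk $O(d/n)$ when $n\gtrsim(1+\gamma)d$, and typically does not exist for much smaller $n$ [CLM24]. Other estimators have been analyzed at low noise [KvdG24, HM24]. In that regime, [HM24] identifies $d/n$ as the minimax rate for the direction of $\theta_*$, up to logarithmic factors.

Local minima of non-convex empirical risks have been studied with the Kac–Rice formula [AMS25, MS26], for objectives that are sums over observations. The variational expression for the log-determinant in our Lemma 1 is the scalar case of the log-potential formula in [AMS25]. We need it for data-dependent weights that can be arbitrarily small, and we prove that version directly.

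### Notations

We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Positive constants $c,C$ may change from line to line. "With high probability" (w.h.p.) means with probability tending to one.

After a linear change of variables, we assume in all proofs that $\Sigma=I$ and $\theta_*=\gamma e_1$. Then $z_i=(T_i,\zeta_i)$, where $T_i$ is distributed as $T$ and $\zeta_i\sim N(0,I_{d-1})$ is independent of it. For $\theta=(a,u)\in\mathbb R\times\mathbb R^{d-1}$ we write $b=\|u\|$, so that
$$v_i=aT_i+\zeta_i^\top u,\qquad \alpha(\theta)=a/\gamma .$$
The matrices $Z$ and $\Xi$ have rows $z_i^\top$ and $\zeta_i^\top$. A subscript selects a set of rows. The standard tools (T1)–(T4) are stated in Appendix A.

## 2 Main results I: The global minimizer

When the data are separable, let $\theta_{\rm LP}$ be any optimal vertex of the linear program
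$$\text{minimize }\sum_{i=1}^n z_i^\top\theta\quad\text{subject to }z_i^\top\theta\ge1\text{ for all }i.\tag{2}$$

**Theorem 1.** *There is an absolute constant $\kappa_0>0$ with the following property. For each $\varepsilon\in(0,1/2]$ there are $c,C>0$, depending only on $\varepsilon$, such that if*
$$(1+\varepsilon)\,\kappa_{\rm sep}(\gamma)\le\kappa\le1-\varepsilon,\qquad d\ge C\log^2n,\tag{3}$$
*then, with probability at least $1-C/d$, the program (2) is feasible and the following bounds hold. They apply to every $\theta$ with $F(\theta)\le\inf_{t>0}F(t\theta_{\rm LP})$, and in particular to $\hat\theta$.*

1. *$c/\kappa\le\|\theta\|_\Sigma\le C/\kappa$ and $\|\theta^\perp\|_\Sigma\le C$.*
2. *$\mathcal R(\theta)\le C\kappa$.*
3. *If $\kappa\le\kappa_0$, the $\Sigma$-angle between $\theta$ and $\theta_*$ is at most $C\kappa$, and*
$$\frac{c}{\kappa\gamma}\le\alpha(\theta)\le\frac{C}{\kappa\gamma}.$$

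For large $n$, condition (3) covers every fixed pair $(\kappa,\gamma)$ with $\kappa_{\rm sep}(\gamma)<\kappa<1$. It also allows $\kappa\to0$ and $\gamma\to\infty$.

**Remark 1 (The conjectured power law).** Equation (11) below, with $t=\gamma$, gives $\kappa_{\rm sep}(\gamma)\le C/\gamma$. Point 3 therefore applies throughout the region $\kappa\le\kappa_0$, $\kappa\gamma\ge C$. On that region, (1) is correct within a constant factor if and only if $b_1=b'=-1$. The conjectured form is right, but the conjectured inequality $b_1<-1$ is not. The further prediction of [KZ23] that the shrinkage factor is at most one holds under (3) whenever $\kappa\gamma\ge C$, by point 1.

**Remark 2 (Computation).** Solve (2), minimize $F$ along the ray through $\theta_{\rm LP}$, and continue with any method that does not increase $F$. Every iterate satisfies Theorem 1. This requires neither global optimization in $\mathbb R^d$ nor knowledge of $\Sigma$ or $\gamma$.

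**Remark 3 (Scope).** We determine the order of $\alpha(\hat\theta)$. We do not prove that it converges, which is also part of the conjecture in [KZ23]. For $\kappa>\kappa_0$ we obtain only its upper bound. The constants in our proof deteriorate as $\varepsilon\to0$.

## 3 Main results II: Local minimizers

Firth's estimator is often computed by solving the adjusted score equations $\nabla F=0$. Beyond the threshold, being a solution gives no control of the test loss, even for local minimizers.

**Theorem 2.** *Fix $\gamma>0$ and let $n,d\to\infty$ with $d/n\to\bar\kappa\in(0,1)$. There are $c,C>0$, depending on $(\bar\kappa,\gamma)$, such that the following hold w.h.p.*

1. *If $\bar\kappa<\kappa_{\rm sep}(\gamma)$, every stationary point of $F$ satisfies $\|\theta\|_\Sigma\le C$.*
2. *If $\bar\kappa>\kappa_{\rm sep}(\gamma)$, then $F$ has at least $e^{cn}$ local minimizers, each with $\|\theta\|_\Sigma\ge e^{cn}$ and $\mathcal R(\theta)\ge e^{cn}$.*

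**Remark 4 (Structure of the modes).** Each minimizer in point 2 classifies the training data perfectly. It assigns probability close to $3/4$ to the observed label at exactly $d$ points, and probability close to one at all the others. The sets of $d$ points are distinct for distinct minimizers. We do not claim that algorithms started at zero reach them.

## 4 The global minimizer: Proof of Theorem 1

Throughout this section we assume (3), with its constant $C$ chosen last and sufficiently large. We work on the event $\|Z\|\le3\sqrt n$ from (T1), so that $\sum_i|v_i|\le3n\|\theta\|$ for all $\theta$.

### 4.1 Replacing the determinant by a separable loss

For $s>0$ define
$$\ell_s(v)=\ell(v)-\tfrac12\log(1+sw(v)),\qquad H_s(v)=\frac{sw(v)}{1+sw(v)} .$$
Put $k=\lceil\sqrt d\rceil$, $m=d+2k$ and $\Delta=4k\log n$. By (3), $m\le(1+\varepsilon/4)d<n$, and $\Delta/d$ is as small as we wish.

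**Lemma 1.** *With probability at least $1-2n^{-d}$, for all $\theta$ and all $s>0$,*
$$F(\theta)\ge\sum_i\ell_s(v_i)+\frac d2\log s-\Delta.\tag{4}$$
*On the same event, whenever $\sum_iH_s(v_i)=m$,*
$$F(\theta)\le\sum_i\ell_s(v_i)+\frac m2\log s+\Delta.\tag{5}$$

The proof is in Appendix B.1. We work on this event from now on.

### 4.2 Alignment with the signal

**Lemma 2.** *There are absolute constants $M,\kappa_0$ such that, if $\kappa\le\kappa_0$, the following hold for all $\theta$ with probability at least $1-Ce^{-cd}$.*

1. *At least $10d$ indices satisfy $v_i\le M\kappa|a|-b/4$.*
2. *$\sum_i|v_i|\ge n\|\theta\|/16$.*
3. *If $F(\theta)\le f_*d$, then*
$$M\kappa a\ge1+b/4.\tag{6}$$

*Proof.* Let $M=\max(120,3M_0)$, with $M_0$ from (T2), and let $\kappa_0=1/M$. Since $|T|$ is half-normal, $\mathbb P(|T|\le M\kappa)\ge0.48M\kappa$. Chernoff's bound then gives at least $Md/3$ indices with $|T_i|\le M\kappa$. Applying (T2) to the corresponding $\zeta_i$ proves point 1. Applying (T2) to all the $x_i$ proves point 2.

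For point 3, note that $w(v)\le\sigma(-v)\le\ell(v)$, so $\ell_1\ge\ell/2$. Equation (4) with $s=1$ gives $\sum_i\ell(v_i)\le2(f_*d+\Delta)\le3d$. Since $10\ell(1)>3$, point 1 forces $M\kappa|a|-b/4\ge1$.

It remains to show $a>0$. At least $0.4n$ indices have $T_i\ge0$. Applying (T2) to them shows that, if $a\le0$, at least $n/10$ margins are nonpositive. The total loss would then be at least $n\log2/10>3d$. ∎

### 4.3 Lower bound at large norm

The next lemma says that a thin slab cannot contain many more than $d$ points. Its proof is in Appendix B.2.

**Lemma 3.** *For $L\ge1$ and $\delta\in(0,1)$ there is $\eta>0$ with the following property. Let a matrix have at most $Ld$ independent rows $\tilde z_i\in\mathbb R^d$. Suppose that $\tilde z_i^\top e$ has density at most $3$ for every unit vector $e$. Outside an event of probability $e^{-d}$, if the matrix has norm at most $L\sqrt d$, then*
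$$\#\{i:|\tilde z_i^\top e|\le\eta\}\le(1+2\delta)d\qquad\text{for every unit vector }e .$$

**Lemma 4.** *For each $s\ge10$ there is $R=R(s)$ such that, with probability at least $1-Ce^{-cd}$,*
$$\|\theta\|\ge R/\kappa\quad\Longrightarrow\quad F(\theta)\ge(f_*-7/s)d-\Delta .$$

*Proof.* We may assume $F(\theta)\le f_*d$. Set $\delta=s^{-2}$. We construct a set of indices $A$, depending on $\theta$, with
$$|A|\le(1+3\delta)d,\qquad\sum_{i\notin A}e^{-|v_i|}\le\delta d.\tag{7}$$
Let $\rho=(\kappa^2a^2+b^2)^{1/2}$, so $\rho\ge\kappa\|\theta\|\ge R$.

**Step 1: Points far from the true decision boundary.** If $\kappa>\kappa_0$, set $I=\{1,\dots,n\}$ and go to Step 2. Otherwise define $I_j=\{i:|T_i|\le2^j\kappa\}$ for $j\ge0$. We have $\mathbb E|I_j|\le0.8\cdot2^jd$. Chernoff's bound, (T1) and a union bound give, with probability at least $1-Ce^{-cd}$,
$$|I_j|\le2^jd,\qquad\|\Xi_{I_j}\|\le3\sqrt{2^jd}\qquad\text{for all }j\ge0 .$$
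By (6), $b\le4M\kappa a$, and hence $\kappa a\ge R/(1+4M)$.

The number of $i\in I_{j+1}\setminus I_j$ with $|\zeta_i^\top u|\ge2^{j-1}\kappa a$ is at most
$$\frac{9\cdot2^{j+1}d\,b^2}{(2^{j-1}\kappa a)^2}\le CM^22^{-j}d .$$
Choose $J=J(\delta)$ so that these bounds sum to at most $\delta d$ over $j\ge J$. Put these indices in $A$, and set $I=I_J$.

Every other $i\in I_{j+1}\setminus I_j$ with $j\ge J$ has $|v_i|\ge2^{j-1}\kappa a$. Their total contribution to the sum in (7) is at most $d\sum_{j\ge J}2^{j+1}\exp(-2^{j-1}\kappa a)$. This is below $\delta d/2$ for large $R$.

**Step 2: The points in $I$.** Write $v_i=\rho\,\tilde z_i^\top e$, where $\tilde z_i=(T_i/\kappa,\zeta_i)$ and $e=(\kappa a,u)/\rho$ is a unit vector.

Conditionally on $I$, the vectors $\tilde z_i$, $i\in I$, are independent. The density of $T_i/\kappa$ is at most $0.8\kappa/\mathbb P(|T|\le\kappa)\le2$. Every unit vector has first coordinate, or remaining block, of norm at least $1/\sqrt2$. Hence all unit marginals of $\tilde z_i$ have density at most $3$.

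For some $L=L(\delta)$, we have $|I|\le Ld$ and the matrix with these rows has norm at most $L\sqrt d$. This follows from Step 1 if $\kappa\le\kappa_0$, and from $\|Z\|\le3\sqrt n$ otherwise.

By Lemma 3, at most $(1+2\delta)d$ indices of $I$ have $|v_i|\le\eta\rho$. Add them to $A$. The remaining indices of $I$ contribute at most $Lde^{-\eta R}\le\delta d/2$ for large $R$. This proves (7).

**Step 3: Evaluating the objective.** We have $\sigma(v)^2w(v)=\sigma(v)^3(1-\sigma(v))\le27/256$. Therefore
$$\ell_s(v)=-\tfrac12\log\big[\sigma(v)^2(w(v)+1/s)\big]-\tfrac12\log s\ \ge\ f_*-\frac5s-\tfrac12\log s .$$
The right side is negative for $s\ge10$. Use this bound on $A$, and use $\ell_s(v)\ge-\frac s2e^{-|v|}$ outside $A$. Equations (4) and (7) yield
$$F(\theta)\ge d\Big(f_*-\frac5s-\frac32\delta\log s-\frac{s\delta}2\Big)-\Delta\ge\Big(f_*-\frac7s\Big)d-\Delta.\qquad∎$$

### 4.4 Upper bound at a vertex

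The next lemma, proved in Appendix B.3, is where we use the distance from the threshold.

**Lemma 5.** *We have $(1+\gamma)^{-1}\le C\kappa$. With probability at least $1-C/d$, some $\theta$ with $\|\theta\|\le C/\kappa$ is feasible for (2).*

**Lemma 6.** *There is $c_1=c_1(\varepsilon)>0$ such that, on the events above,*
$$\inf_{t>0}F(t\theta_{\rm LP})\le(f_*-c_1)d .$$

*Proof.* **Step 1: A scalar inequality.** We claim that
$$\ell_s(v)\le\tfrac12H_s(v)\qquad\text{for }s\ge2,\ v\ge\log3.\tag{8}$$
By monotonicity in $s$, it suffices to take $s=2$. Put $x=e^{-v}\le1/3$. Then $H_2=2x/(1+4x+x^2)\ge0.8x$, and
$$e^{2\ell_2}-1=H_2\cdot\frac{5x+4x^2+x^3}{2}\le H_2(1+0.4x)\le H_2+\frac{H_2^2}{2}\le e^{H_2}-1 .$$

**Step 2: The margins of the vertex.** Let $p_i=z_i^\top\theta_{\rm LP}\ge1$. Since $\theta_{\rm LP}$ is a vertex, $p_i=1$ on a set $B$ of $d$ indices. By Lemma 5 and optimality, $\sum_ip_i\le Cn/\kappa$.

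At least $(1+\varepsilon/2)d$ indices have $p_i\le C$. For $\kappa>\kappa_0$, Markov's inequality gives $(1-\varepsilon/2)n\ge(1+\varepsilon/2)d$ such indices. For $\kappa\le\kappa_0$, point 2 of Lemma 2 gives $\|\theta_{\rm LP}\|\le C/\kappa$, and point 1 then gives $10d$ such indices.

Define $s(t)$ by $\sum_iH_{s(t)}(tp_i)=m$. This function is continuous and increasing, and it tends to infinity with $t$. The count above and $m\le(1+\varepsilon/4)d$ imply $s(\log3)\le C$.

**Step 3: Choosing the scale.** If $s(\log3)\le2$, choose $t\ge\log3$ with $s(t)=2$. Equations (5) and (8) give
$$F(t\theta_{\rm LP})\le\tfrac m2(1+\log2)+\Delta\le0.96\,d+\Delta,$$
which suffices because $f_*>1.12$.

Otherwise take $t=\log3$ and $s=s(\log3)\in(2,C]$. Then $H:=H_s(\log3)\le1-c$. For each index in $B$ we use the identity
$$\ell_s(\log3)+\tfrac12\log s=f_*+\tfrac12\log H .$$
By (8), the remaining indices contribute at most $(m-dH)/2$ to $\sum_i\ell_s(tp_i)$. Hence (5) gives
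$$F(t\theta_{\rm LP})\le f_*d+\frac d2(\log H+1-H)+k(1+\log s)+\Delta\le f_*d-\frac d4(1-H)^2+C\Delta .$$
The claim follows since $\Delta/d$ is sufficiently small. ∎

### 4.5 Concluding the proof

Let $\theta$ be as in Theorem 1. Lemma 6 gives $F(\theta)\le(f_*-c_1)d$. Lemma 4, with $s=\max(10,14/c_1)$ and $\Delta<c_1d/2$, then gives $\|\theta\|\le C/\kappa$.

Suppose $\kappa\le\kappa_0$. Equation (6) gives $a\ge1/(M\kappa)$ and $b\le4M\kappa a\le C$. This proves points 1 and 3. For point 2, use $\ell(v)\le e^{-v}$ on $\{T\ge0\}$ and $\ell(v)\le1+|v|$ on $\{T<0\}$. With the moment bounds (10) of Appendix B.3, and Lemma 5,
$$\mathcal R(\theta)=\mathbb E\,\ell(aT+bG)\le\frac{e^{b^2/2}}{a}+\frac{C(1+b)}{1+\gamma}+\frac{Ca}{(1+\gamma)^2}\le C\kappa .$$

Suppose $\kappa>\kappa_0$. Then $\|\theta\|\le C$, which gives all the upper bounds. For the lower bound, use (4) with $s=e^{2f_*}=256/27$ to obtain $\sum_i\ell_s(v_i)\le\Delta$. Here $\ell_s(0)=\frac12\log\frac{108}{91}>0.08$ and $|\ell_s'|\le3/2$. Thus $0.08n-4.5n\|\theta\|\le\Delta$, so $\|\theta\|\ge c$. ∎

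## 5 Local minimizers: Proof of Theorem 2

Constants now depend on $(\bar\kappa,\gamma)$. We again assume $\|Z\|\le3\sqrt n$. Almost surely, any $d$ of the $z_i$ are linearly independent.

### 5.1 Below the threshold

The penalty term of $F(t\theta)$ is nondecreasing in $t>0$, since each $w(tv_i)$ is nonincreasing. At a stationary point we therefore have $\sum_iv_i\sigma(-v_i)\ge0$. Separating positive and negative margins gives $\sum_i(v_i)_-\le2n/e$. It suffices to show that w.h.p.
$$\sum_i(v_i)_-\ge cn\|\theta\|\qquad\text{for all }\theta .$$

Fix $(a,b)$ with $a^2+b^2=1$ and $b\ge0$, and let $W=(aT+bG)_-$. Since $\bar\kappa<\kappa_{\rm sep}$, we have $\mathbb EW^2>\bar\kappa b^2$. For a large constant $K$, the variable $Q=\min(W/K,1)$ thus satisfies
$$\mathbb E[QW]-b\sqrt{\bar\kappa\,\mathbb EQ^2}>0 .$$

Write $\sum_i(v_i)_-=\max_{q\in[0,1]^n}(-q^\top v)$. Apply (T4) conditionally on the $T_i$, with $u$ ranging over the sphere of radius $b$. In the auxiliary problem choose $q_i=\min((aT_i+bg_i)_-/K,1)$. The law of large numbers gives
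$$\min_{\|u\|=b}\sum_i(v_i)_-\ge c(a,b)\,n\qquad\text{w.h.p.}$$
The left side is $3n$-Lipschitz in $(a,b)$. A finite cover of the half circle and homogeneity complete the proof of point 1.

From now on, $\bar\kappa>\kappa_{\rm sep}(\gamma)$.

### 5.2 A sufficient condition for a local minimizer

**Lemma 7.** *The following holds w.h.p. Let $|B|=d$, and let $\bar\theta$ have margins equal to $1$ on $B$ and at least $n^2$ outside $B$. Then $F$ has a local minimizer within distance $1$ of $(\log3)\bar\theta$, at which $\{i:v_i\le2\}=B$.*

*Proof.* By (T3) and a union bound over at most $2^n$ sets, w.h.p. $\|Z_B^{-1}\|\le e^n$ for all $|B|=d$. Consider the ellipsoid
$$U=\{\theta:\|Z_B\theta-(\log3)\mathbf 1\|\le e^{-n}\}.$$
Its points lie within distance $1$ of its center $(\log3)\bar\theta$. Their margins outside $B$ are at least $n^2\log3-3\sqrt n\ge n^2$.

Factor the rows in $B$ out of the determinant, and use $0\le\log\det(I+P)\le\operatorname{tr}P$ for $P\succeq0$. On $U$ this gives
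$$F(\theta)=\text{const}+\sum_{i\in B}f(v_i)+E(\theta),$$
where
$$|E(\theta)|\le\sum_{j\notin B}e^{-v_j}\big(1+C\|Z_B^{-\top}z_j\|^2\big)\le Cn^2e^{2n-n^2}.$$
We have $f'(\log3)=0$ and $f''=2w$. So on $\partial U$ the sum over $B$ exceeds its value at the center by at least $ce^{-2n}$. This dominates $E$, and the minimum of $F$ over $U$ is attained in the interior. ∎

### 5.3 Exponentially many separated rays

Let $\mathcal C=\{\theta:z_i^\top\theta\ge0\text{ for all }i<n\}$. Call a unit vector $r$ *good* if $z_i^\top r=0$ for $d-1$ indices $i<n$, and $z_j^\top r\ge n^{-3}$ for all other $j<n$.

**Lemma 8.** *There are $\varrho,\beta>0$ such that w.h.p. there is a set $\mathcal N$ of at least $e^{3\beta n}$ good vectors with pairwise distances at least $\varrho$.*

*Proof.* Let $g,g'\sim N(0,I_d)$ be independent of each other and of the data.

**Step 1: The cone is wide.** Let $t_*$ minimize $\psi$. Choose $\eta\in(0,1)$ with $\mathbb E(t_*T+\sqrt{1+\eta^2}\,G)_-^2<\bar\kappa$. Write $g=(g_1,g_\perp)$ and $e=g_\perp/\|g_\perp\|$.

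Apply the feasibility bound (9) of Appendix A to the offsets $t_*T_i+\eta\zeta_i^\top e$ and the components of the $\zeta_i$ orthogonal to $e$. It gives, w.h.p., a vector $u\perp e$ with $\|u\|\le1$ and $(t_*,\eta e+u)\in\mathcal C$. After normalization, some unit $\theta\in\mathcal C$ has $g^\top\theta\ge c\sqrt d$.

**Step 2: A random vertex.** Apply Lemma 3 to the $x_i$, with $\delta$ so small that $(1+2\delta)\bar\kappa<1$. For some $c_2>0$, w.h.p.
$$\frac1n\sum_{i<n}|z_i^\top\theta|\ge4c_2\|\theta\|\qquad\text{for all }\theta .$$
Set $\nu=\frac1n\sum_{i<n}z_i+c_2g'/\sqrt d$. Then w.h.p. $2c_2\|\theta\|\le\nu^\top\theta\le C\|\theta\|$ on $\mathcal C$. Hence $\mathcal C\cap\{\nu^\top\theta=1\}$ is a nonempty polytope.

The function $g^\top\theta$ is almost surely maximized over this polytope at a unique vertex. Let $r$ be that vertex, normalized to unit length. It has exactly $d-1$ active constraints, and Step 1 gives $g^\top r\ge c_3\sqrt d$ for some $c_3>0$.

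**Step 3: The vertex is good.** Fix $j<n$. Let $r^{(j)}(\nu)$ be the normalized maximizer after constraint $j$ is removed, and set it to $e_1$ if there is no unique maximizer. If constraint $j$ is inactive at $r$, convexity gives $r=r^{(j)}(\nu)$.

The vector $\nu^{(j)}=\nu-z_j/n$ is independent of $z_j$. Therefore
$$\mathbb P\big(|z_j^\top r^{(j)}(\nu^{(j)})|\le n^{-3}\big)\le n^{-3}.$$
Given the data and $g$, the vectors $\nu$ and $\nu^{(j)}$ are Gaussian with covariance $c_2^2I/d$. Their likelihood ratio has second moment $\exp(d\|z_j\|^2/(c_2n)^2)$, which is at most $C$ when $\|z_j\|\le3\sqrt n$. Cauchy–Schwarz yields
$$\mathbb P\big(|z_j^\top r^{(j)}(\nu)|\le n^{-3},\ \|z_j\|\le3\sqrt n\big)\le Cn^{-3/2}.$$
A union bound over $j$ shows that $r$ is good w.h.p.

**Step 4: Counting.** Put $\varrho=c_3/4$. Let $\mathcal N$ be a maximal $\varrho$-separated set of good vectors, chosen using only the first $n-1$ observations. Since $\|g\|\le2\sqrt d$ w.h.p., Steps 2 and 3 give $\max_{r\in\mathcal N}g^\top r\ge c_3\sqrt d/2$ w.h.p.

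Thus, w.h.p. over the data, this event has conditional probability at least $1/2$. The Gaussian tail bound then requires $|\mathcal N|e^{-c_3^2d/8}\ge1/2$. ∎

### 5.4 Adding the last observation

We now find many vectors of $\mathcal N$ that are almost orthogonal to $z_n$. The next lemma is proved in Appendix B.4.

**Lemma 9.** *Fix $\varrho>0$. Let $\mathcal N$ be a deterministic set of $N$ unit vectors with pairwise distances at least $\varrho$. For each $r\in\mathcal N$, let $J_r\subset[-2,2]$ be an interval of length $\delta$. Suppose $N\delta\to\infty$ as $n\to\infty$. If $x\sim N(0,I_d)$, then w.h.p. at least $N\delta/n$ vectors $r\in\mathcal N$ satisfy $x^\top r\in J_r$.*

Condition on the first $n-1$ observations. Take $\mathcal N$ from Lemma 8 and let $N=|\mathcal N|$. For $r\in\mathcal N$, let $A_r$ be its active set. Let $\theta_r\perp r$ solve $z_i^\top\theta_r=1$ for $i\in A_r$. Note that $\|\theta_r\|\ge1/n$.

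The density of $z_n$ is at most twice the standard Gaussian density. For a w.h.p. statement we may therefore take $z_n$ to be standard Gaussian. Write
$$z_n=x'+\eta x'',\qquad\eta=n^{-4},$$
with independent $x'\sim N(0,(1-\eta^2)I)$ and $x''\sim N(0,I)$.

By Lemma 9, w.h.p. at least $2N\eta/n$ vectors $r$ have $|r^\top x'|\le\eta$. Since $\theta_r\perp r$, the expected number of vectors that satisfy both this condition and $|1-\theta_r^\top x'|\le n^{-2}\|\theta_r\|$ is at most $N\eta/n^2$. By Markov's inequality, w.h.p. at least $N\eta/n$ vectors satisfy
$$|r^\top x'|\le\eta,\qquad|1-\theta_r^\top x'|>n^{-2}\|\theta_r\| .$$
For these vectors, let $\omega_r$ be the sign of $1-\theta_r^\top x'$.

Now condition on $x'$ and put $\delta=e^{-2\beta n}$. The condition $0<\omega_rz_n^\top r<\eta\delta$ places $r^\top x''$ in an interval of length $\delta$ inside $[-2,2]$. By Lemma 9 again, it holds w.h.p. for at least $N\eta\delta/n^2\ge n^{-6}e^{\beta n}$ of these vectors.

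Also $\eta\|x''\|\le n^{-2}/2$ w.h.p. For each remaining $r$ we then have
$$t_r:=\frac{1-z_n^\top\theta_r}{z_n^\top r}\ge\frac{n^2}{2}e^{2\beta n}\|\theta_r\| .$$
The vector $\bar\theta=\theta_r+t_rr$ has margin $1$ on $A_r\cup\{n\}$, and $\|\bar\theta\|\ge t_r\ge e^{2\beta n}$. Its other margins are at least
$$t_rn^{-3}-3\sqrt n\,\|\theta_r\|\ge n^2 .$$
Lemma 7 gives a local minimizer near $(\log3)\bar\theta$. These minimizers are distinct because the sets $A_r$ are distinct.

Finally, $\mathcal R(\theta)\ge\mathbb E(aT+bG)_-\ge c\|\theta\|$, by homogeneity and compactness. This proves point 2. ∎

## Appendix A: Standard tools

**(T1)** An $N\times p$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt p+t$ with probability at least $1-e^{-t^2/2}$ [Ver18, Section 7.3]. The matrix $Z$ and its row submatrices have the same singular values as the corresponding Gaussian matrices with rows $x_i^\top$.

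**(T2)** There is an absolute constant $M_0$ with the following property. Take $N\ge M_0d$ independent standard Gaussian vectors in dimension at most $d$. With probability at least $1-Ce^{-cd}$, every unit vector has inner product at most $-1/4$ with at least $N/4$ of them. This follows from the VC inequality for halfspaces [Ver18, Section 8.3] and bounded differences, since $\mathbb P(G\le-1/4)>0.4$.

**(T3)** A $d\times d$ standard Gaussian matrix $X$ satisfies $\mathbb P(\|X^{-1}\|>t)\le2.35\sqrt d/t$ [SST06].

**(T4)** We use Gordon's inequality and its convex converse [TOH15]. Let $\Xi\in\mathbb R^{N\times p}$, $g\in\mathbb R^N$ and $g'\in\mathbb R^p$ have independent standard Gaussian entries. For fixed $o\in\mathbb R^N$ and compact sets $U,Q$, define
$$\Phi=\min_{u\in U}\max_{q\in Q}\,\{-q^\top(o+\Xi u)\},\qquad\Phi'=\min_{u\in U}\max_{q\in Q}\,\{-q^\top(o+\|u\|g)-\|q\|u^\top g'\}.$$
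Then $\mathbb P(\Phi<x)\le2\,\mathbb P(\Phi'\le x)$. If $U$ and $Q$ are convex, also $\mathbb P(\Phi>x)\le2\,\mathbb P(\Phi'\ge x)$.

Take $U$ to be the unit ball and $Q$ the nonnegative part of the unit ball. Choosing $u=g'/\|g'\|$ in $\Phi'$ and letting $x\downarrow0$ gives
$$\mathbb P\big(\text{no }u\text{ with }\|u\|\le1\text{ satisfies }o+\Xi u\ge0\big)\le2\,\mathbb P\big(\|(o+g)_-\|>\|g'\|\big).\tag{9}$$

## Appendix B: Proofs of technical lemmas

### B.1 The determinant: Proof of Lemma 1

For $|A|\ge d$, let $D_A=\det(Z_A^\top Z_A)$. It is distributed as a product of independent variables $\chi^2_{|A|-d+j}$, $j=1,\dots,d$. The moments of these variables give
$$\mathbb ED_A^k=\prod_{j=1}^d\prod_{l=0}^{k-1}(j+2l)\le(d!)^ke^{k^2(1+\log d)}\le(d!)^kn^{2k^2}\qquad(|A|=d),$$
$$\mathbb ED_A^{-k}=\prod_{j=1}^d\prod_{l=0}^{k-1}(j+2l)^{-1}\le(d!)^{-k}\qquad(|A|=m).$$
Since $k^2\ge d$ and $m\le3d$, Markov's inequality and a union bound show that, with probability at least $1-2n^{-d}$,
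$$\max_{|A|=d}D_A\le d!\,n^{4k},\qquad\min_{|A|=m}D_A\ge d!\,n^{-4k}.$$

Now take any weights $w_i\in(0,1]$. Put $w^A=\prod_{i\in A}w_i$, $e_j=\sum_{|A|=j}w^A$, and $D=\det(\sum_iw_iz_iz_i^\top)$. By the Cauchy–Binet formula,
$$D=\sum_{|B|=d}w^BD_B\le d!\,n^{4k}e_d\le d!\,n^{4k}s^{-d}\prod_i(1+sw_i).$$
This proves (4).

The same formula gives $D_A=\sum_{B\subset A,\,|B|=d}D_B$. Each $B$ has at most $n^{2k}$ supersets of size $m$, so
$$d!\,n^{-4k}e_m\le\sum_{|A|=m}w^AD_A\le n^{2k}D .$$
By Newton's inequalities, the sequence $(e_j)$ is log-concave. At $s'=e_{m-1}/e_m$, the largest term of $\sum_je_j(s')^j$ is therefore the one with $j=m$. Consequently
$$\min_{s>0}s^{-m}\prod_i(1+sw_i)\le(n+1)e_m .$$
The logarithm of the function being minimized is convex in $\log s$. Its minimum is attained where $\sum_isw_i/(1+sw_i)=m$. This proves (5). ∎

### B.2 Thin slabs: Proof of Lemma 3

Take an $\eta$-net of the unit sphere with at most $(3/\eta)^d$ points. Suppose the conclusion fails at $e$, and let $e'$ be a net point within distance $\eta$ of it.

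By the norm bound, at most $\delta d$ rows have $|\tilde z_i^\top(e-e')|>L\eta/\sqrt\delta$. Hence at least $(1+\delta)d$ rows have $|\tilde z_i^\top e'|\le2L\eta/\sqrt\delta$. For small $\eta$, the probability that this occurs at some net point is at most
$$(3/\eta)^d\,2^{Ld}\,\big(12L\eta/\sqrt\delta\big)^{(1+\delta)d}\le e^{-d}.\qquad∎$$

### B.3 The margin: Proof of Lemma 5

The density of $T$ lies between $\phi$ and $2\phi$ on the positive axis. On the negative axis it lies between $\phi(t)e^{-\gamma|t|}$ and $2\phi(t)e^{-\gamma|t|}$. Thus, with absolute constants,
$$\mathbb P(T<0)\ge\frac{c}{1+\gamma},\qquad\mathbb E\big[|T|^p;\,T<0\big]\le\frac{C}{(1+\gamma)^{p+1}}\quad(0\le p\le4).\tag{10}$$
For $t\ge0$, set $W_t=(1-tT-G)_+$. Splitting according to the sign of $T$ gives, for $1\le p\le4$,
$$\mathbb EW_t^p\le C\Big(\frac1{1+t}+\frac1{1+\gamma}+\frac{t^p}{(1+\gamma)^{p+1}}\Big).\tag{11}$$
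In the other direction,
$$\psi(t)\ge c\,\mathbb P(tT\le1)\ge c\Big(\frac1{1+t}+\frac1{1+\gamma}\Big).\tag{12}$$

The function $\psi$ is convex with $\psi'(0)<0$, so its minimizer $t_*$ is positive. The contribution of $\{T<0\}$ to $\psi(t)$ increases with $t\ge0$, and the contribution of $\{T\ge0\}$ is at most $1/t$. Therefore $t=\min(t_*,6/(\varepsilon\kappa))$ satisfies
$$\psi(t)\le\kappa_{\rm sep}+\varepsilon\kappa/6\le(1-\varepsilon/2)\kappa .$$

By (12), $(1+t)^{-1}+(1+\gamma)^{-1}\le C\kappa$. This proves the first assertion, and gives $t\le C/\kappa\le C(1+\gamma)$. Equation (11) now gives $\mathbb EW_t^p\le C\kappa$. For a sufficiently small $\mu=\mu(\varepsilon)\in(0,1)$,
$$\mathbb E(\mu-tT-G)_+^2\le\psi(t)+2\mu\,\mathbb EW_t\le(1-\varepsilon/4)\kappa .$$

Apply (9) conditionally on the $T_i$, with $o_i=tT_i-\mu$, and average. The variable $\|(o+g)_-\|^2$ has mean at most $(1-\varepsilon/4)d$ and variance at most $n\,\mathbb EW_t^4\le Cd$. Also $\|g'\|^2\sim\chi^2_{d-1}$. Chebyshev's inequality bounds the right side of (9) by $C/d$.

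Outside this event there is $u$ with $\|u\|\le1$ and $tT_i+\zeta_i^\top u\ge\mu$ for all $i$. The vector $(t,u)/\mu$ is feasible for (2) and has norm at most $C/\kappa$. ∎

### B.4 Hitting short intervals: Proof of Lemma 9

Fix an integer $K$ and a number $A>0$. Constants $C$ depend only on $\varrho$.

At most $L=(1+4/\varrho)^{K+1}$ points of $\mathcal N$ lie within distance $\varrho/4$ of any subspace of dimension at most $K+1$. Indeed, their projections form a $\varrho/2$-separated subset of its unit ball.

Let $E$ be spanned by the top $K$ eigenvectors of $N^{-1}\sum_rrr^\top$, and let $\xi_r$ be the projection of $r$ onto $E^\perp$. This matrix has trace one, so
$$\sum_{r,r'}(\xi_r^\top\xi_{r'})^2\le N^2/K .$$

Condition on the projection $x_E$ of $x$ onto $E$. Retain the vectors with $\|\xi_r\|\ge\varrho/4$ and $|x_E^\top r|\le A$. By Markov's inequality, with probability at least $1-2/A^2$ we retain at least $N/2-L\ge N/3$ of them. Let $S$ count the retained vectors with $x^\top r\in J_r$. On this event, its conditional mean is at least $c_AN\delta$, where $c_A>0$ does not depend on $K$.

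Consider retained vectors $r,r'$ such that $r'$ is at distance at least $\varrho/4$ from $E+\mathbb Rr$. The conditional covariance matrix of $(x^\top r,x^\top r')$ has entries bounded by one and determinant at least $(\varrho/4)^4$. On this set of matrices, the bivariate Gaussian density has bounded derivative with respect to the off-diagonal entry. The two indicators therefore have covariance at most $C\delta^2|\xi_r^\top\xi_{r'}|$.

There are at most $NL$ other pairs, and each contributes at most $C\delta$. By Cauchy–Schwarz,
$$\operatorname{Var}(S\mid x_E)\le C\big(N^2\delta^2/\sqrt K+LN\delta\big).$$
Chebyshev's inequality gives
$$\limsup_{n\to\infty}\mathbb P(S<N\delta/n)\le\frac2{A^2}+\frac{C}{c_A^2\sqrt K}.$$
Let $K\to\infty$ and then $A\to\infty$. ∎
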